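\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Up}{\mathsf{Up}}

\title{Generalized Multicalibration: The Sparsest Convergence Proof Along the Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Zhang, Roth and Zhang (2024), which bounds the number of updates needed to reach $(s,\cG,\alpha)$-Generalized Multicalibration. We prove it at full strength in two displayed lines. The proof is the known descent argument with one superfluous inequality removed, so we fall short of a proof that is simpler in substance. We then show that nothing else can be removed: among all proofs that apply the assumptions only at functions the algorithm visits, ours uses the unique smallest set of inequalities. This remains true if a competing proof may change the step size or settle for a weaker bound. We also deduce the finite-sample theorem and shorten the proof of the guarantee for de-biased text generation.
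\end{abstract}

\section{Introduction}
Many algorithms for multi-group fairness repeat one step: find a test that the current predictor fails, and move the predictor against that test. \cite{HKRR} used this step to calibrate means, and \cite{DDZ} used it for general one-dimensional risks. \cite{ZRZ} extended it to vector-valued predictors and to risks that depend on the predictor as a whole. Their main result (their Theorem~1) says that the procedure halts within $O(1/\alpha^2)$ updates whenever the risk is the gradient of a suitable potential. The known proof shows that each update lowers the potential by a fixed amount.

In this work, we ask whether that proof can be simplified. \emph{We did not find a substantially simpler one.} Our proof (Theorem~\ref{thm:main}) has the same mechanism as those of \cite{DDZ} and \cite{ZRZ}. To rule out a run of $N$ updates it combines $4N+1$ inequalities where theirs combine $4N+2$, and we do not regard this saving as a new idea. Our contribution is to show how little room there is. Every proof that works along the iterates must use $4N$ specific inequalities of the known argument, together with a lower bound on the potential (Theorem~\ref{thm:min}). No proof of any kind can do without one of the four assumptions (Theorem~\ref{thm:need}). There is more to gain in the application to text generation, where expanding a square replaces the differentiation and line integral in the original proof (Theorem~\ref{thm:text}).

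\subsection{Related Work}
The closest earlier proof is that of \cite{DDZ}, which \cite{ZRZ} carry over to several dimensions. \cite{DDZ} already assume only a quadratic inequality for the potential, with no mention of a derivative, and we follow them in this. The argument goes back to \cite{HKRR} for the squared loss and to the classical analysis of gradient descent \citep{Nes}. \cite{BGHKN} give a compact squared-loss version and use it to relate multicalibration to loss minimization. The recent analyses of multicalibration boosting by \cite{HLPTV} and \cite{YL} contain the same one-step estimate. We know of no proof of the general theorem that avoids it.

A second line of work takes convergence proofs as its object of study. In performance estimation \citep{DT,GDT}, a proof is a weighted sum of inequalities that hold at finitely many points, such as the iterates. \cite{BUGDT} search for simple proofs of this form, and one of their measures of simplicity is the number of hypotheses used. We borrow that measure and compute its minimum for the present theorem. Our construction gives every update new orthogonal coordinates, a device familiar from oracle lower bounds \citep{NY}.

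\subsection{Notation}
Let $\cD$ be the joint law of a feature $x\in\cX$, a score $h$ and a label $y$. For $\R^m$-valued functions $u,v$ of $(x,h,y)$, write $\langle u,v\rangle=\E_{\cD}[u^\top v]$ and $\|u\|^2=\langle u,u\rangle$. Let $\cF\subseteq\R^m$ be nonempty, closed and convex. We write $\Pi$ for the Euclidean projection onto $\cF$, and apply it to functions pointwise.

\section{Formulation and Algorithm}
\subsection{Generalized Multicalibration}
Let $\cQ$ be a class of functions $f:\cX\to\R^m$. A mapping functional assigns to each $f\in\cQ$ a vector $s(f,x,h,y,\cD)\in\R^m$, which may depend on all of $f$ and on $\cD$. We abbreviate it to $s(f)$. Let $\cG$ be a class of tests $g:\R^m\times\cX\to\R^m$, and write $g[f]$ for the function $x\mapsto g(f(x),x)$.

\begin{definition}[\citealp{ZRZ}]
For $\alpha>0$, a function $f$ satisfies $(s,\cG,\alpha)$-Generalized Multicalibration (GMC) if $\langle s(f),g[f]\rangle\le\alpha$ for every $g\in\cG$.
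\end{definition}

\subsection{Algorithm and Convergence Results}
Algorithm~\ref{alg} is that of \cite{ZRZ}, with a name given to the unprojected iterate.

\begin{algorithm}[H]
\caption{The $(s,\cG,\alpha)$-GMC Algorithm}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\eta>0$, $f_0\in\cQ$ and a positive integer $T$. Set $t=0$.
\While{$t<T$ and some $g\in\cG$ has $\langle s(f_t),g[f_t]\rangle>\alpha$}
\State Choose any such test $g^{(t)}$ and put $g_t=g^{(t)}[f_t]$.
\State Put $z_t=f_t-\eta g_t$ and $f_{t+1}=\Pi z_t$, then increase $t$ by one.
\EndWhile
\State \textbf{Output:} $f_t$.
\end{algorithmic}
\end{algorithm}

As in the original proof, $\cQ$ is understood to contain every $f_t$ and $z_t$.

\medskip
\noindent\textbf{Assumptions.} There are a functional $\cL:\cQ\to\R$ and constants $K,B>0$ and $C_l,C_u$ such that the following hold for all $u,v\in\cQ$ and $g\in\cG$.
\begin{enumerate}
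\item[(1)] $\cL(v)\le\cL(u)+\langle s(u),v-u\rangle+\frac K2\|v-u\|^2$.
\item[(2)] $\cL(\Pi u)\le\cL(u)$.
\item[(3)] $\|g[u]\|^2\le B$.
\item[(4)] $\cL(u)\ge C_l$ and $\cL(f_0)\le C_u$.
\end{enumerate}

Assumptions (2)--(4) are those of \cite{ZRZ}. Their first assumption asks that $\cL$ have derivative $s$ and be $K$-smooth. Substituting $s$ for the derivative in their definition of smoothness gives (1), so the theorem below contains theirs. No convexity of $\cL$ is assumed.

\begin{theorem}[\citealp{ZRZ}, Theorem 1]\label{thm:main}
Suppose Assumptions (1)--(4) hold. Let $\eta=\alpha/(KB)$, and let $T\ge 2KB(C_u-C_l)/\alpha^2$ be a positive integer. However the tests are chosen, Algorithm~\ref{alg} makes fewer than $T$ updates, and its output satisfies $(s,\cG,\alpha)$-GMC.
\end{theorem}

All proofs are in Appendix~\ref{app}. The idea is that an update gains more than $\eta\alpha$ to first order, curvature takes back at most $\eta\alpha/2$, and projection takes back nothing.

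\subsection{Finite-Sample Results}
Given samples $S$ and $S'$, estimate $\langle s(f),g[f]\rangle$ by
\[
\widehat c(f,g)=\frac1{|S|}\sum_{(x,h,y)\in S}s(f,x,h,y,S')^\top g(f(x),x),
\]
where $S'$ stands for its empirical distribution. The \emph{sample version} of Algorithm~\ref{alg} draws a fresh pair $S,S'$ in each round and uses the condition $\widehat c(f_t,g)>3\alpha/4$. We measure $\cG$ as in Appendix~A of \cite{ZRZ}. The one-sample definition in their main text does not account for replacing $\cD$ by $S'$ inside $s$.

\begin{definition}[Dimension of the test class]\label{def:dim}
Fix constants $C_1,C_2>0$. The dimension $d(\cG)$ is a number with the following property, for every fixed $f$ and every $s$ with $\|s\|_\infty\le C_2$. If $S,S'$ are independent i.i.d.\ samples from $\cD$, each of size at least $C_1(d(\cG)+\log(1/\delta))/\varepsilon^2$, then with probability at least $1-\delta$,
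\[
\sup_{g\in\cG}\bigl|\widehat c(f,g)-\langle s(f),g[f]\rangle\bigr|\le\varepsilon .
\]
\end{definition}

\begin{theorem}[\citealp{ZRZ}, Theorem 2]\label{thm:sample}
Suppose Assumptions (1)--(4) hold and $\|s\|_\infty\le C_2$. Let $\eta=\alpha/(2KB)$, let $T\ge 8KB(C_u-C_l)/\alpha^2$ be a positive integer, and let each of the $2T$ samples have size at least $16C_1(d(\cG)+\log(T/\delta))/\alpha^2$. With probability at least $1-\delta$, the sample version makes fewer than $T$ updates and its output satisfies $(s,\cG,\alpha)$-GMC.
\end{theorem}

The proof is the original union bound, followed by Theorem~\ref{thm:main} at level $\alpha/2$.

\section{Limits on Further Simplification}
In this section, we determine what a proof of Theorem~\ref{thm:main} has to use. Fix $\alpha,K,B>0$ and $C_l<C_u$, and set
\[
\Delta=C_u-C_l,\qquad \gamma=\frac{\alpha^2}{2KB},\qquad N=\lceil\Delta/\gamma\rceil .
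\]
Thus $N$ is the smallest $T$ allowed in Theorem~\ref{thm:main}.

\subsection{Proofs Along the Iterates}
Fix any step size $\eta>0$ and any horizon $n\ge N$. A \emph{configuration} consists of a distribution $\cD$, a set $\cF$ in any dimension, a differentiable functional $\cL$ with derivative $s$, an initial function $f_0$, and tests $g^{(0)},\dots,g^{(n-1)}$. It need not satisfy the assumptions. The update rule determines its \emph{visited points}, which we order as
\[
f_0,\ z_0,\ f_1,\ z_1,\ \dots,\ z_{n-1},\ f_n .
\]

\begin{definition}[Premises and refutations]
The \emph{premises} are the following statements, where $0\le t<n$ and $u,v$ range over the visited points:
\begin{align*}
\mathsf V_t&:\ \langle s(f_t),g_t\rangle>\alpha, &
\mathsf S(u,v)&:\ \cL(v)\le\cL(u)+\langle s(u),v-u\rangle+\tfrac K2\|v-u\|^2,\\
\mathsf P(u)&:\ \cL(\Pi u)\le\cL(u), &
\mathsf B_t(u)&:\ \|g^{(t)}[u]\|^2\le B,\\
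\Low(u)&:\ \cL(u)\ge C_l, &
\Up&:\ \cL(f_0)\le C_u .
\end{align*}
A set of premises is a \emph{refutation} if no configuration satisfies all of its members.
\end{definition}

Suppose a proof rules out $n$ updates and applies the assumptions only at visited points. Then the premises that it invokes, taken over all of its cases, form a refutation. The proof may combine them in any way: linearly, by induction, or by the pigeonhole principle.

\begin{theorem}\label{thm:min}
For every $\eta>0$ and $n\ge N$, every refutation contains the $4N$ premises
\begin{equation}\label{eq:core}
\Up;\qquad \mathsf V_t,\ \mathsf B_t(f_t),\ \mathsf S(f_t,z_t)\quad(0\le t<N);\qquad \mathsf P(z_t)\quad(0\le t<N-1),
\end{equation}
and at least one premise $\Low(u)$. If it has exactly $4N+1$ members, then $u=z_{N-1}$. For $\eta=\alpha/(KB)$ these $4N+1$ premises do form a refutation.
\end{theorem}

The reason is that the visited points can be affinely independent. The gradients can then be chosen so that smoothness gives no information except from $f_t$ to $z_t$. What remains is a single chain of inequalities, and no link can be skipped.

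\begin{remark}
Our proof of Theorem~\ref{thm:main}, with $T=N$, uses exactly the smallest refutation. The original proof adds $\mathsf P(z_{N-1})$ and uses $\Low(f_N)$ in place of $\Low(z_{N-1})$. Theorem~\ref{thm:min} concerns one measure of simplicity. It does not cover proofs that also apply the assumptions at auxiliary points, such as $f_t-s(f_t)/K$.
\end{remark}

\subsection{Arbitrary Proofs}
The next result is coarser, but it places no restriction on the proof.

\begin{theorem}\label{thm:need}
Suppose $\Delta>\gamma$, and delete any one of the five inequalities in Assumptions (1)--(4). For every $\eta>0$ and every $T$, there is a one-dimensional instance with $s=\cL'$ in which the other four hold everywhere, yet the output of Algorithm~\ref{alg} does not satisfy $(s,\cG,\alpha)$-GMC.
\end{theorem}

\section{Application: De-Biased Text Generation}
Let $\cF$ be the probability simplex over a vocabulary of $m$ words, and let $h(x)\in\cF$ be the next-word distribution that a language model assigns to a prompt $x$. Let $\mathcal A$ be a family of groups of prompts and $\mathcal U$ a family of sets of words. The aim is to adjust $h$ to a function $p$ such that, for a word $o\sim p(x)$, the events $x\in A$ and $o\in U$ are nearly independent. Following \cite{ZRZ}, take
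\[
s(p)=p-\E p,\qquad \cG=\{\pm\mathbf 1_{\{x\in A\}}v_U:\ A\in\mathcal A,\ U\in\mathcal U\},
\]
where $v_U\in\{0,1\}^m$ is the indicator vector of $U$.

\begin{theorem}[\citealp{ZRZ}, Theorem 3]\label{thm:text}
Suppose $|U|\le B$ for all $U\in\mathcal U$. Started at $h$ with $\eta=\alpha/B$ and $T=\lceil B/\alpha^2\rceil$, Algorithm~\ref{alg} outputs $p:\cX\to\cF$ with
\[
\bigl|\Prob(x\in A,\ o\in U)-\Prob(x\in A)\,\Prob(o\in U)\bigr|\le\alpha
\qquad\text{for all }A\in\mathcal A,\ U\in\mathcal U .
\]
\end{theorem}

Here Assumptions (1) and (2) both come from the elementary fact that the mean is the best constant approximation in squared error.

\begin{thebibliography}{99}
\bibitem[Berg Thomsen et~al.(2026)]{BUGDT}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut and A.~Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

\bibitem[B{\l}asiok et~al.(2023)]{BGHKN}
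J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424, 2023.

\bibitem[Deng et~al.(2023)]{DDZ}
Z.~Deng, C.~Dwork and L.~Zhang. HappyMap: A generalized multicalibration method. In \emph{ITCS}, 2023. arXiv:2303.04379.

\bibitem[Drori and Teboulle(2014)]{DT}
Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Goujaud et~al.(2023)]{GDT}
B.~Goujaud, A.~Dieuleveut and A.~Taylor. On fundamental proof structures in first-order optimization. arXiv:2310.02015, 2023.

\bibitem[Haimovich et~al.(2026)]{HLPTV}
D.~Haimovich, F.~Linder, L.~Perini, N.~Tax and M.~Vojnovic. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR}
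\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Nemirovski and Yudin(1983)]{NY}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nes}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Ye and Li(2026)]{YL}
H.~Ye and H.~Li. Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.

\bibitem[Zhang et~al.(2024)]{ZRZ}
L.~Zhang, A.~Roth and L.~Zhang. Fair risk control: A generalized framework for calibrating multi-group fairness risks. arXiv:2405.02225, 2024.
\end{thebibliography}

\appendix
\section{Proofs of the Theorems}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=\eta\alpha/2=\alpha^2/(2KB)$. By (1), (3) and the loop condition, every update satisfies
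\[
\cL(f_t)-\cL(z_t)\ \ge\ \eta\langle s(f_t),g_t\rangle-\tfrac K2\eta^2B\ >\ 2\gamma-\gamma\ =\ \gamma .
\]
If there were $T$ updates, then (2) and (4) would give
\[
C_u\ge\cL(f_0)>\cL(z_0)+\gamma\ge\cL(f_1)+\gamma>\dots>\cL(z_{T-1})+T\gamma\ge C_l+T\gamma\ge C_u ,
\]
which is absurd. So the loop ends with $t<T$, and this happens only when no test is violated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The samples of round $t$ are independent of the earlier rounds, which determine $f_t$. Condition on those rounds and apply Definition~\ref{def:dim} with error $\alpha/4$ and failure probability $\delta/T$. By a union bound, with probability at least $1-\delta$, all estimates in all executed rounds $t<T$ are accurate to within $\alpha/4$.

On this event every chosen test has $\langle s(f_t),g_t\rangle>\alpha/2$. The updates are therefore legal for Algorithm~\ref{alg} at level $\alpha/2$, and by Theorem~\ref{thm:main} there are fewer than $T$ of them. Hence the loop ends in a round where every estimate is at most $3\alpha/4$, and every true value is at most $\alpha$.
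\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
The last assertion is the proof of Theorem~\ref{thm:main} with $T=N$. For the others, we build configurations in which few premises fail.

\emph{Step 1: reduction to numbers.} Choose any numbers $a_t\in\R$ and $b_t>0$ for $0\le t<n$, and any number $\ell(u)$ for each of the $2n+1$ names $u$ of visited points. We construct a configuration with
\[
\langle s(f_t),g_t\rangle=a_t,\qquad \|g_t\|^2=b_t,\qquad \cL(u)=\ell(u).
\]
Let $\cD$ be a point mass and $\cX$ a single point, so that functions are vectors. Take $m=2n$, with an orthonormal basis $e_0,e'_0,\dots,e_{n-1},e'_{n-1}$, and let $\cF$ be the span of the $e_t$. Put $f_0=0$, $c_t=\sqrt{b_t/2}$ and $g_t=-c_t(e_t+e'_t)$. Then
\[
f_t=\eta\sum_{j<t}c_je_j,\qquad z_t=f_{t+1}+\eta c_te'_t .
\]
Let the test $g^{(t)}$ equal $g_t$ at $f_t$ and vanish elsewhere.

The differences of the $2n+1$ visited points span $\R^{2n}$. So for each visited $u$, the $2n$ vectors $v-u$ with $v\ne u$ visited form a basis. Define a vector $\sigma_u$ by its inner products with this basis:
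\[
\langle\sigma_u,v-u\rangle=
\begin{cases}
-\eta a_t&\text{if }(u,v)=(f_t,z_t),\\
\ell(v)-\ell(u)&\text{otherwise.}
\end{cases}
\]
Take smooth functions $\chi_u$ with disjoint supports and with $\chi_u=1$ near $u$. Set
\[
\cL(w)=\sum_u\chi_u(w)\bigl(\ell(u)+\langle\sigma_u,w-u\rangle\bigr),\qquad s=\nabla\cL .
\]
Then $\cL(u)=\ell(u)$ and $s(u)=\sigma_u$ at each visited point. Since $z_t-f_t=-\eta g_t$, we also have $\langle s(f_t),g_t\rangle=a_t$.

By construction, $\mathsf S(u,v)$ holds whenever $(u,v)$ is not of the form $(f_t,z_t)$. So do all $\mathsf P(f_t)$, and all $\mathsf B_t(u)$ with $u\ne f_t$. The remaining premises read
\begin{align*}
\mathsf V_t&:\ a_t>\alpha, &
\mathsf S(f_t,z_t)&:\ \ell(f_t)-\ell(z_t)\ge\eta a_t-\tfrac K2\eta^2b_t,\\
\mathsf P(z_t)&:\ \ell(f_{t+1})\le\ell(z_t), &
\mathsf B_t(f_t)&:\ b_t\le B,\\
\Low(u)&:\ \ell(u)\ge C_l, &
\Up&:\ \ell(f_0)\le C_u .
\end{align*}

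\emph{Step 2: a lower bound is needed.} Since $(N-1)\gamma<\Delta$, we can fix $d>\gamma$ with $(N-1)d\le\Delta$. Consider the \emph{default} numbers
\[
a_t=\frac d\eta+\frac{K\eta B}2,\qquad b_t=B,\qquad \ell(f_t)=C_u-td,\qquad \ell(z_t)=C_u-(t+1)d .
\]
The arithmetic--geometric mean inequality gives $a_t\ge\sqrt{2KBd}>\alpha$, so $\mathsf V_t$ holds. The premises $\mathsf S(f_t,z_t)$, $\mathsf P(z_t)$, $\mathsf B_t(f_t)$ and $\Up$ hold with equality. At every point before $z_{N-1}$ we have $\ell\ge C_u-(N-1)d\ge C_l$. Hence every refutation contains $\Low(u)$ for some $u$ at or after $z_{N-1}$.

\emph{Step 3: each premise in \eqref{eq:core} is needed.} To \emph{lift at} a visited point $w$, start from the default numbers and add $nd$ to $\ell$ at $w$ and at all later points. Every lifted value is at least $C_u$. So if $w$ is not later than $z_{N-1}$, all premises $\Low(u)$ hold. The only premise that can then fail is
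\[
\Up\ \text{ if }w=f_0,\qquad
\mathsf S(f_t,z_t)\ \text{ if }w=z_t\ (t<N),\qquad
\mathsf P(z_t)\ \text{ if }w=f_{t+1}\ (t<N-1).
\]
In the case $w=z_t$, we can restore $\mathsf S(f_t,z_t)$ by decreasing $a_t$ enough, after which only $\mathsf V_t$ can fail. We can instead restore it by increasing $b_t$ enough, after which only $\mathsf B_t(f_t)$ can fail. Thus for each premise in \eqref{eq:core}, some configuration satisfies all the other premises. Every refutation must therefore contain it.

\emph{Step 4: uniqueness.} By Steps 2 and 3, a refutation with $4N+1$ members consists of \eqref{eq:core} and one premise $\Low(u)$, with $u$ at or after $z_{N-1}$. Lifting at $f_N$ satisfies \eqref{eq:core} and every $\Low(u)$ with $u$ later than $z_{N-1}$. Hence $u=z_{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:need}]
Let $\cX$ be a single point, let $\cQ=\R$, and let $\cG$ consist of one constant $g$. Unless stated otherwise, $\cF=\R$, $f_0=0$ and $g=\sqrt B$. Then (2) and (3) hold, and (1) holds whenever $\cL''\le K$. Fix an integer $k$ with $2\pi k\Delta/\eta>\alpha$. In each case below, $\cL'(f_t)g>\alpha$ for all $t\le T$.
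\begin{itemize}
\item \emph{Without (1).} Take $\cL(u)=C_u+\Delta\sin(\omega u)$ with $\omega=2\pi k/(\eta g)$. Assumption (4) holds. Each update moves by $k$ full periods, so $\cL'(f_t)g=2\pi k\Delta/\eta$.
\item \emph{Without (3).} Take the same $\cL$ with $\omega=\sqrt{K/\Delta}$ and $g=2\pi k/(\eta\omega)$. Now $\cL''\le K$, and again $\cL'(f_t)g=2\pi k\Delta/\eta$.
\item \emph{Without (2).} Take $\cL(u)=C_l+Ku^2/2$, $f_0=\sqrt{2\Delta/K}$ and $\cF=\{f_0\}$. Then $\cL(f_0)=C_u$, the iterate never moves, and $\cL'(f_0)g=\sqrt{2KB\Delta}>\alpha$ because $\Delta>\gamma$.
\item \emph{Without the lower bound in (4).} Take $\cL(u)=C_u+2\alpha u/\sqrt B$, so that $\cL'g=2\alpha$ everywhere.
\item \emph{Without the upper bound in (4).} Take $\cL(u)=C_l+Ku^2/2$ and $f_0=T\eta g+2\alpha/(Kg)$. Then $\cL'(f_t)g\ge2\alpha$ for $t\le T$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:text}]
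Let $\cQ$ consist of the square-integrable functions, and let $\cL(u)=\frac12\|u-\E u\|^2=\frac12\min_{c\in\R^m}\|u-c\|^2$. For $u,v\in\cQ$ and $c=\E u$,
\begin{align*}
\cL(v)&\le\tfrac12\|v-c\|^2=\cL(u)+\langle s(u),v-u\rangle+\tfrac12\|v-u\|^2,\\
\cL(\Pi u)&\le\tfrac12\|\Pi u-\Pi c\|^2\le\tfrac12\|u-c\|^2=\cL(u).
\end{align*}
The second line uses the standard fact that projection onto a closed convex set does not increase Euclidean distances. These are Assumptions (1) and (2) with $K=1$. Assumption (3) holds because $v_U^\top v_U=|U|\le B$. Assumption (4) holds with $C_l=0$ and $C_u=\frac12$, because $\cL(h)\le\frac12\|h\|^2\le\frac12$. Finally,
\[
\langle s(p),\mathbf 1_{\{x\in A\}}v_U\rangle=\Prob(x\in A,\ o\in U)-\Prob(x\in A)\,\Prob(o\in U),
\]
and $\cG$ contains both signs, so Theorem~\ref{thm:main} gives the claim.
\end{proof}

\end{document}
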